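\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,graphicx,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\arms}{\mathcal{K}}
\newcommand{\alg}{\textsc{Leader-SE}}

\begin{document}
\title{The Minimax Regret of Bandits with Impairment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bandit problem with impairment, an arm pays only if the number of times it was played in the last $N$ rounds reaches a random threshold. We determine the minimax regret of this problem up to universal constants, for every number of arms $K$, horizon $T$, window $N$ and impairment level $d$. We do so both when $d$ bounds the thresholds and when it bounds only their expectations. Earlier guarantees leave logarithmic gaps and do not capture the benefit of a long window. With bounded thresholds, the regret is of order $\min\{T,\sqrt{KT}+Kd\}$ once $N\ge K(d-1)$. Shorter windows add a term that involves an iterated logarithm of the shortfall. With bounded expectations, the corresponding term is governed by $T/(N+Kd)$. A single elimination algorithm, combined with different schedules of play, attains both rates. Our lower bounds also show that the worst-case guarantees originally stated for this model need to be corrected.
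\end{abstract}

\section{Introduction}

A learner in a stochastic multi-armed bandit (MAB) problem repeatedly chooses one of $K$ arms and tries to earn nearly as much as the best arm would. When an arm's reward does not depend on earlier choices, the optimal worst-case regret over $T\ge K$ rounds is of order $\sqrt{KT}$ \citep{auer2002,audibert2009}.

Some actions work only when repeated. An advertisement may need several recent exposures before it draws a response, and a skill may need recent practice. \citet{at2018} modelled this as \emph{impairment}: a play is rewarded only if the same arm appears often enough in a sliding window. They studied two settings, in which the learner knows either the support or the expectation of the required number of repetitions, and they left tight lower bounds as an open problem.

Impairment resembles a switching cost, because returning to a neglected arm wastes some rounds. The difference is that a long window has room for several arms, among which the learner can move for free. Keeping an arm in the window requires playing it, however, and that is costly if the arm is poor. In this paper we find the optimal balance in both settings.

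\subsection{Our Results and Techniques}

Define the \emph{deficit} $s$ and the function $\Lambda$ by
\begin{equation}\label{eq:def}
s=\max\{0,\,K(d-1)-N\},\qquad
\Lambda(z)=\log\left(2+\frac{\log(1+z)}{\log(2+Kd^2/T)}\right).
\end{equation}
The deficit is the amount by which the window is too short to sustain all $K$ arms. We prove that the minimax regret is, up to universal constants,
\begin{align}
&\min\Big\{T,\ \sqrt{KT}+Kd+(d+s)\,\Lambda(s/K)\Big\}
&&\text{for thresholds at most $d$},\label{eq:rateS}\\
&\min\Big\{T,\ \sqrt{KT}+Kd\,\Lambda\Big(\frac{T}{N+Kd}\Big)\Big\}
&&\text{for thresholds of mean at most $d$}.\label{eq:rateE}
\end{align}
These are Theorems~\ref{thm:S} and~\ref{thm:E}. They hold for all $K\ge2$, $T\ge1$ and $1\le d\le N$. Table~\ref{tab} compares them with earlier bounds. Three consequences are worth noting.

\begin{itemize}
\item The term $\sqrt{KT}$ never carries a logarithmic factor. Neither does $Kd$, provided $N\ge K(d-1)$ in the first setting or $N=\Omega(T)$ in the second.
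\item The iterated logarithm matters when $d$ is near $\sqrt{T/K}$, and there it cannot be avoided. Take $K=2$, $T=d^2$ and $N=2(d-1)-s$ with $0\le s\le d-2$. Then \eqref{eq:rateS} is of order $\sqrt T\log\log(s+3)$, while \eqref{eq:rateE} is of order $\sqrt T\log\log T$ for every such $s$. Knowing only the expectation is therefore strictly harder.
\item The bounds in the first row of Table~\ref{tab} cannot hold as stated. For $K=2$ and $d=N=T/2$ they are $O(\sqrt T\log^{3/2}T)$, whereas Lemma~\ref{lem:basic} shows that every algorithm has regret at least $T/6$ on some instance with constant thresholds.
\end{itemize}

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l||c|c|}
\hline
Result & Known support & Known expectation\\
\hline
\citet{at2018}, as stated & $O\big(\sqrt{KT\log T}+d\sqrt{K^3\log^3(T)/T}\big)$ & $O\big(\sqrt{KT\log T}+K\sqrt d\log T\big)$\\
\hline
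\citet{malik2023}, with probability $1-\delta$ & \multicolumn{2}{c|}{$O\big(\sqrt{KT\log(K\log(T)/\delta)}+KN\log T\big)$}\\
\hline
Via \citet{cds2013} & \multicolumn{2}{c|}{$\widetilde O(\sqrt{KT})+O(Kd\log\log T)$}\\
\hline
This paper, upper and lower bounds & $\Theta\big(\sqrt{KT}+Kd+(d+s)\Lambda(s/K)\big)$ & $\Theta\big(\sqrt{KT}+Kd\,\Lambda(T/(N+Kd))\big)$\\
\hline
\end{tabular}}
\caption{Worst-case regret. Each entry is capped at $T$.}\label{tab}
\end{table}

For the upper bounds we separate the choice of samples from the order in which they are collected. The algorithm eliminates arms by comparing them with a leader, which it finds through a tournament on a shortlist. The shortlists are so small that all the tournaments together disturb the window only $O(K)$ times. For the lower bounds we show that a good learner must revisit almost every arm at each of several time scales. A packing argument then bounds the number of rewards lost at each scale, whatever the order of play.

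\subsection{Related work}

\citet{at2020} extend the model to wear-out effects and restate the known-expectation bound of \citet{at2018}. The closest later result is that of \citet{malik2023}. Impaired bandits are a special case of their weighted tallying bandits with repeated exposure optimality, with memory $N+1$. Their bound is optimal for that larger class up to logarithmic factors. It grows with $N$, whereas \eqref{eq:rateS} and \eqref{eq:rateE} are nonincreasing in $N$.

An algorithm that switches rarely can also be used under impairment, at an expected cost of at most $d$ per switch. \citet{cds2013} obtain regret $\widetilde O(\sqrt{KT})$ with $O(K\log\log T)$ switches, which gives the third row of Table~\ref{tab}. Doubly exponential time grids, which we use in both the upper and the lower bounds, come from that work and from batched bandits \citep{perchet2016,gao2019}. \citet{slx2019} determine the regret under a hard switching budget up to logarithmic factors. \citet{dong2020} prove an iterated-logarithm lower bound on the expected number of switches in multinomial logit bandits. Lower bounds on switches do not suffice here, since a switch may be free. The window is also reminiscent of arm memory in streaming bandits \citep{akp2022,he2024}, although an arm can stay in that memory without being played.

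Our tournament is a form of median elimination \citep{evendar2006}. Eliminating against a reference arm found in this way is an idea of \citet{karnin2013}. Our lane schedule develops the round-robin buckets of \citet{at2018}.

\section{Problem Definition}\label{sec:def}

The arms are $\arms=\{1,\dots,K\}$. In round $t$, arm $j$ has a reward $Y_{t,j}\in[0,1]$ with mean $\mu_j$ and a threshold $d_{t,j}\in\{0,\dots,N\}$. All these variables are independent, and their laws may depend on $j$ but not on $t$. Write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. The learner plays an arm $J_t$ and receives
\[
X_t=Y_{t,J_t}\,\mathbb I[c_t\ge d_{t,J_t}],\qquad
c_t=\sum_{\tau=\max(1,t-N)}^{t}\mathbb I[J_\tau=J_t].
\]
We call $c_t$ the \emph{count}. Round $t$ \emph{accrues} if $c_t\ge d_{t,J_t}$ and is \emph{lost} otherwise. As in \citet{at2018}, the learner is told which of the two occurred. The regret is
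\[
R_T=\max_{j\in\arms}V_j-\E\sum_{t=1}^TX_t,
\]
where $V_j\le T\mu_j$ is the expected total reward of always playing $j$. Thus the benchmark is impaired according to its own history, as specified in \citet{at2020}. Our upper bounds hold even against the benchmark $T\mu^*$.

Fix an integer $1\le d\le N$. Let $\mathcal S_d$ be the class of instances with $d_{t,j}\le d$ for all $j$, and let $\mathcal E_d\supseteq\mathcal S_d$ be the class with $\E d_{t,j}\le d$ for all $j$. The minimax regret of a class is the infimum, over randomized algorithms that know $K,T,N,d$, of the supremum of $R_T$ over the class.

We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants, and put
\[
n=T/K,\qquad \omega=2+d^2/n.
\]
The function $\Lambda$ is nondecreasing and at least $\log2$. Directly from \eqref{eq:def},
\begin{equation}\label{eq:Lam}
\Lambda(zz')\le\Lambda(z)+\Lambda(z'),\qquad \Lambda(z)\lesssim1+\sqrt z,\qquad \Lambda(\omega)\lesssim1 .
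\end{equation}
In particular, $\Lambda(Cz)\lesssim\Lambda(z)$ for any universal constant $C$.

\section{Impairment with Known Support}\label{sec:S}

Our algorithm, \alg, issues \emph{requests}. A request asks for a given number of new accrued rewards from a given arm. A separate \emph{scheduler} chooses the plays that serve the requests. Since $R_T\le T$ always, we assume $d<n$ when proving upper bounds.

\medskip\noindent\textbf{Notation}: The algorithm has $M$ phases. For $1\le m\le M$, set
\[
x_m=\omega^{-(4/3)^{M-m-1}},\quad
n_m=\max\{d,\lceil x_mn\rceil\},\quad
k_m=\lceil Kx_m^{1/3}\rceil,\quad
\varepsilon_m=\frac{x_m^{-2/3}}{\sqrt n},
\]
where $M$ is the smallest positive integer for which $x_1n\le d$. Then $n_1=d$, and $d<x_mn\le n_m\le2x_mn$ for $m\ge2$. Also $x_M=\omega^{-3/4}$, and $x_{m+1}=x_m^{3/4}\ge2^{1/4}x_m$ for $m<M$. It follows that, for all $z>0$,
\begin{equation}\label{eq:grid}
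\sum_{m}x_m^{1/12}\lesssim1,\qquad
\sum_{i\le m}n_i\lesssim d+x_mn,\qquad
\#\{m:x_m>1/z\}\lesssim\Lambda(z).
\end{equation}
The last bound holds because $x_m>1/z$ means $(4/3)^{M-m-1}<\log z/\log\omega$. It gives $M\lesssim\Lambda(n/d)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm \alg.} Set $\arms_1=\arms$. For $m=1,\dots,M$:
\begin{enumerate}
\item \emph{First sweep.} Request $n_m$ rewards from each arm of $\arms_m$. Let $S_0$ consist of the $\min\{k_m,|\arms_m|\}$ arms with the largest averages.
\item \emph{Tournament.} For $r=0,1,\dots$, while $|S_r|\ge2$, request $\lceil(4/3)^rn_m\rceil$ rewards from each arm of $S_r$, and let $S_{r+1}$ consist of the $\lceil|S_r|/2\rceil$ arms with the largest averages. The last remaining arm is the leader $a_m$.
\item \emph{Second sweep.} Request $n_m$ rewards from each $j\in\arms_m$, with average $\hat\mu_j$. Set $\arms_{m+1}=\{j\in\arms_m:\hat\mu_j\ge\hat\mu_{a_m}-\varepsilon_m\}$.
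\end{enumerate}
After phase $M$, play $a_M$. Stop at time $T$. Each average uses only the rewards of its own request.
\end{minipage}}
\end{center}

We have $|S_r|\le2k_m2^{-r}$ whenever $|S_r|\ge2$. Hence a phase has at most $6K$ requests, each of size at least $d$, and its tournament uses at most $12k_mn_m$ rewards. If $k_m=1$, the tournament makes no request.

A scheduler is \emph{admissible} if it meets two conditions. First, it decides whether to assign a reward to a request without looking at the reward's value. Second, in phase $m$ it plays only arms of $\arms_m$, and each arm has $O(n_m)$ accrued plays that are not assigned to a request. By the first condition, the rewards in each sweep or tournament round are, given the past, independent draws from the arms' reward laws. In the analysis we let all $M$ phases finish, even after time $T$. This can only increase the nonnegative costs that we bound.

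\subsection{Analysis}

\begin{theorem}\label{thm:S}
For all $K\ge2$, $T\ge1$ and $1\le d\le N$, the minimax regret of $\mathcal S_d$ is within universal constant factors of
\[
\min\big\{T,\ \sqrt{KT}+Kd+(d+s)\Lambda(s/K)\big\}.
\]
\end{theorem}

We prove the upper bound here and the lower bound in Section~\ref{sec:lower}. The first two lemmas reduce the problem to counting lost rounds. The next three construct schedulers.

\begin{lemma}\label{lem:select}
Draw $u$ independent rewards from each arm of a set $S$, and let $S'$ consist of the $k\le|S|$ arms with the largest averages. Then $\E[\max_S\mu_j-\max_{S'}\mu_j]\le\sqrt{|S|/(ku)}$.
\end{lemma}
\begin{proof}
Let $e_j$ be the error of the average of arm $j$, so that $\E e_j^2\le1/(4u)$. Let $i$ be a best arm of $S$. If $i\notin S'$, then $\mu_i-\mu_j\le e_j-e_i$ for all $j\in S'$. In every case, the loss is therefore at most
\[
|e_i|+\min_{j\in S'}|e_j|\le|e_i|+\Big(\frac1k\sum_{j\in S}e_j^2\Big)^{1/2}.
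\]
Take expectations and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:stat}
Let $L$ be the number of rounds lost during the $M$ phases. With any admissible scheduler and any instance in $\mathcal E_d$, \alg{} satisfies $R_T\lesssim\sqrt{KT}+Kd+\E L$.
\end{lemma}
\begin{proof}
\emph{The best active arm.} Let $\nu_m=\max_{j\in\arms_m}\mu_j$. Condition on the history before the second sweep of phase $m$, and put $g=\nu_m-\mu_{a_m}$. The leader survives, so $\nu_m-\nu_{m+1}\le g$. By Hoeffding's inequality, a fixed best arm of $\arms_m$ is eliminated with probability at most $\exp(-n_m(g+\varepsilon_m)^2)$. Since $ge^{-n_mg^2}\le n_m^{-1/2}$ and $n_m\varepsilon_m^2\ge x_m^{-1/3}$,
\[
\E[\nu_m-\nu_{m+1}]\le(x_mn)^{-1/2}\exp(-x_m^{-1/3})\lesssim x_m/\sqrt n.
\]
Summing gives $\E[\mu^*-\nu_m]\lesssim1/\sqrt n$ for every $m$.

\emph{The leader.} Applying Lemma~\ref{lem:select} to the first sweep and to each tournament round gives
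\begin{equation}\label{eq:leader}
\E\Delta_{a_m}\lesssim\frac1{\sqrt n}+\sqrt{\frac{K}{k_mn_m}}+\sum_{r\ge0}\sqrt{\frac{2}{(4/3)^rn_m}}\lesssim\varepsilon_m .
\end{equation}

\emph{The survivors.} Let $G_m=(K^{-1}\sum_{j\in\arms_m}\Delta_j^2)^{1/2}$, and let $e_j=\hat\mu_j-\mu_j$ in the second sweep of phase $m$. Each $j\in\arms_{m+1}$ has $\Delta_j\le\Delta_{a_m}+\varepsilon_m+|e_{a_m}|+|e_j|$. By Minkowski's inequality,
\[
G_{m+1}\le\Delta_{a_m}+\varepsilon_m+|e_{a_m}|+\Big(\frac1K\sum_{j\in\arms_m}e_j^2\Big)^{1/2}.
\]
Hence $\E G_{m+1}\lesssim\varepsilon_m$. Also $G_1\le1$.

\emph{The total.} Relative to $\mu^*$, an accruing round costs $\Delta_{J_t}$ in expectation and a lost round costs at most $1$. For $S\subseteq\arms_m$, the Cauchy--Schwarz inequality gives $\sum_{j\in S}\Delta_j\le\sqrt{|S|K}\,G_m$. The accruing rounds of phase $m$ therefore cost at most a constant times
\[
Kn_mG_m\Big(1+\sum_{r\ge0}(4/3)^r2^{-r/2}\Big)\lesssim Kn_mG_m .
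\]
By \eqref{eq:grid}, their expected cost over all phases is at most a constant times
\[
Kd+K\sum_{m<M}x_{m+1}n\,\varepsilon_m=Kd+K\sqrt n\sum_{m<M}x_m^{1/12}\lesssim Kd+\sqrt{KT}.
\]
The final run of $a_M$ loses at most $d$ rounds in expectation, by Lemma~\ref{lem:serial} below. By \eqref{eq:leader}, its accruing rounds have expected cost $O(T\varepsilon_M)$, and $T\varepsilon_M=K\sqrt{2n+d^2}\lesssim\sqrt{KT}+Kd$.
\end{proof}

The \emph{serial} scheduler serves one request at a time, playing the requested arm until enough rewards have accrued. It is admissible.

\begin{lemma}\label{lem:serial}
In $\mathcal E_d$, given any history, a run of consecutive plays of one arm loses at most $d$ rounds in expectation. Hence a serial phase loses at most $6Kd$ rounds in expectation.
\end{lemma}
\begin{proof}
The $i$th play of the run has count at least $\min\{i,N+1\}$. Thresholds are at most $N$, so this play is lost only if its threshold exceeds $i$. Finally, $\sum_{i\ge1}\Prob(d_{1,j}>i)\le\E d_{1,j}\le d$.
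\end{proof}

The next scheduler keeps most arms in the window from one phase to the next.

\begin{lemma}[Lanes]\label{lem:lanes}
In $\mathcal S_d$ with $d\ge2$, and for any $H\le M$, the last $H$ phases can be scheduled admissibly so that their expected number of lost rounds is $O(Kd+H(d+s))$. If $s=0$, it is $O(Kd)$.
\end{lemma}
\begin{proof}
Let $B=\min\{K,\lfloor N/(d-1)\rfloor\}$ and $b=K-B=\lceil s/(d-1)\rceil$. We visit $B$ \emph{lanes} cyclically. A visit either plays one arm or is skipped, in which case it takes no time. By default, lane $j$ plays arm $j$. A visit that would play an eliminated arm is skipped.

Say that a lane \emph{holds} an arm if it played that arm at each of its last $d-1$ visits. Those visits lie within the preceding $B(d-1)\le N$ rounds. A play of a held arm therefore accrues, whichever lane makes it.

We begin with $d-1$ default cycles, which lose at most $Kd$ rounds. Afterwards every active arm $j\le B$ is held by lane $j$. We restore this invariant after each sweep and each tournament. Consider phase $m$, and write $k=k_m$.

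\textbf{Case (a):} \emph{$b\le B$, and either $k=1$ or $2k\le B$.} For a sweep, run $d-1+n_m$ cycles in which each lane $j\le b$ plays arm $B+j$ and the other lanes follow the default. The last $n_m$ cycles serve the arms above $B$. Then run $d-1+n_m$ default cycles, the last $n_m$ of which serve the arms up to $B$. At most $2b(d-1)$ rounds are lost.

If $k\ge2$, assign the arms of $S_0$ to distinct lanes among $1,\dots,k$ for the whole tournament, and skip any of these lanes that is left unassigned. Lanes above $2k$ follow the default. Lanes $k+1,\dots,2k$ are skipped for $d-1$ cycles, after which all arms of $S_0$ are held. These $k$ lanes then serve the tournament requests in order, without loss, in at most $12n_m$ cycles. Finish with $d-1$ default cycles. At most $3k(d-1)\le6(k-1)d$ rounds are lost.

Since $n_m\ge d$, the phase has $O(n_m)$ cycles. In each cycle an arm has at most two plays that serve no request, so the schedule is admissible.

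\textbf{Case (b):} \emph{$b>B$, or $k\ge2$ and $2k>B$.} Here $K=B+b\le4(b+k-1)$. Run the phase serially, and restore the invariant with $d-1$ default cycles. This is admissible and loses at most $7Kd$ rounds in expectation.

In both cases the expected loss is at most a constant times $d(b+k_m-1)\le db+Kd\,x_m^{1/3}$. Sum over the phases using \eqref{eq:grid}. Finally, $db\le2(d+s)$, and $b=0$ if $s=0$.
\end{proof}

When the deficit is small, it is better to let every arm fall slightly short of its threshold than to drop one arm from the window.

\begin{lemma}[Blocks]\label{lem:blocks}
In $\mathcal S_d$, suppose that $1\le s\le(d-1)/4$, and let $z=K^3s(1+n/d^2)$. The phases with $x_m\le1/z$ can be scheduled admissibly with $O(Kd)$ lost rounds in total.
\end{lemma}
\begin{proof}
These phases have $k_m=1$, so they consist of sweeps only. Put $\ell=d-1-s$. In one \emph{period}, each active arm, in order of index, is played for a block of $\ell$ consecutive rounds. Begin with one period that serves no request, at a loss of at most $Kd$.

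Consider the $i$th play of a later block, where $i>s$. Take the first $i$ plays of this block and the last $d-i\le\ell$ plays of the same arm's previous block. These $d$ plays lie in an interval of at most
\[
d+(K-1)\ell=K(d-1)+1-(K-1)s\le N+1
\]
rounds, so the play accrues. Each block thus loses at most $s$ rounds and yields at least $\ell-s\ge d/4$ rewards.

A sweep takes at most $\lceil4n_m/d\rceil\le5n_m/d$ periods. It plays each arm at most $5n_m$ times and loses at most $5Ksn_m/d$ rounds. In the phases considered, $x_mn\le d^2/s$. By \eqref{eq:grid}, the sum of their $n_m$ is $O(d+d^2/s)=O(d^2/s)$, which proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bound in Theorem~\ref{thm:S}}]
By Lemma~\ref{lem:stat}, it suffices to bound $\E L$. If $d=1$, no round is ever lost and the serial scheduler suffices. Let $d\ge2$.

\textbf{Case (a):} $s=0$. Lemma~\ref{lem:lanes} gives $\E L\lesssim Kd$.

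\textbf{Case (b):} $1\le s\le(d-1)/4$. Use blocks while $x_m\le1/z$, and lanes afterwards. By \eqref{eq:grid} and \eqref{eq:Lam},
\[
\E L\lesssim Kd+d\Lambda(z)\le Kd+d\big(\Lambda(s/K)+4\Lambda(K)+\Lambda(1+n/d^2)\big)\lesssim Kd+d\Lambda(s/K)+\sqrt n.
\]

\textbf{Case (c):} $s>(d-1)/4$. Use lanes throughout, so that $\E L\lesssim Kd+s\Lambda(n/d)$. Write $n/d=(s/K)(Kd/s)(n/d^2)$. Since $s\le Kd$, \eqref{eq:Lam} gives
\[
s\Lambda(n/d)\le s\Lambda(s/K)+s\Lambda(Kd/s)+Kd\,\Lambda(n/d^2)\lesssim s\Lambda(s/K)+Kd+\sqrt{KT}.\qedhere
\]
\end{proof}

\section{Known Expected Impairment}\label{sec:E}

If only the expectation is bounded, a threshold can be as large as $N$, and lanes no longer guarantee accrual. We run \alg{} with the serial scheduler, which does not need to know $N$. A long window still helps, because no play leaves the window during the first $N$ rounds.

\subsection{Analysis}

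\begin{theorem}\label{thm:E}
For all $K\ge2$, $T\ge1$ and $1\le d\le N$, the minimax regret of $\mathcal E_d$ is within universal constant factors of
\[
\min\Big\{T,\ \sqrt{KT}+Kd\,\Lambda\Big(\frac T{N+Kd}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}[\textbf{Proof of the upper bound}]
We again bound $\E L$ and apply Lemma~\ref{lem:stat}. Call a request \emph{early} if its size and the sizes of all preceding requests sum to at most $N/2$. Whether a request is early is known when it is issued, and there are at most $N/(2d)$ early requests. Every lost round falls under one of three cases.

\textbf{Case (a):} \emph{Rounds up to $N$.} In these rounds the $i$th play of arm $j$ has count $i$, so it is lost with conditional probability $\Prob(d_{1,j}>i)$. Summing over $i$ and $j$, the expected loss is at most $Kd$.

\textbf{Case (b):} \emph{Rounds after $N$ that serve early requests.} Such rounds exist only if round $N+1$ serves an early request. This event is determined by the first $N$ rounds, and it implies that at least $N/2$ of them were lost. By Case (a) and Markov's inequality, it has probability at most $2Kd/N$. Given the first $N$ rounds, Lemma~\ref{lem:serial} bounds the further expected loss on early requests by $d\cdot N/(2d)$. This case contributes at most $Kd$.

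\textbf{Case (c):} \emph{Rounds that serve other requests.} Suppose that phase $m\ge2$ contains a request that is not early. Then $Kd<x_mT$, and \eqref{eq:grid} gives $N\lesssim K\sum_{i\le m}n_i\lesssim x_mT$. Hence $x_m\gtrsim(N+Kd)/T$. By \eqref{eq:grid}, this deterministic condition holds for $O(\Lambda(T/(N+Kd)))$ phases. Each of these phases, and phase~1, loses at most $6Kd$ rounds in expectation.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first obtain the two terms that do not depend on the window.

\begin{lemma}\label{lem:basic}
Every algorithm has regret at least $\min\{T,Kd\}/6$ on some instance of $\mathcal S_d$ with constant thresholds. Its worst-case regret over $\mathcal S_d$ is $\Omega(\min\{T,\sqrt{KT}+Kd\})$.
\end{lemma}
\begin{proof}
Let all thresholds equal $h=\min\{d,\lceil T/2\rceil\}$. Run the algorithm with all rewards equal to zero. Let $\tau_j\ge h$ be the time of the $h$th play of arm $j$, or $T+1$ if there is none. Now let arm $j$ alone pay $1$, keeping the same internal randomness. Nothing changes before $\tau_j$, so the algorithm earns at most $T+1-\tau_j$, while $V_j=T+1-h$. The regret is at least $\E\tau_j-h$.

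The $i$th smallest $\tau_j$ is at least $\min\{ih,T+1\}$. Since $\lfloor K/2\rfloor\ge K/3$, at least half of the arms satisfy
\[
\tau_j-h\ge\min\{Kh/3,\,T/2\}\ge\min\{Kd,T\}/3.
\]
Averaging over $j$ proves the first claim. For the second, use also the classical fact that for $T\ge K\ge2$ every algorithm has regret $\Omega(\sqrt{KT})$ on some Bernoulli bandit \citep{auer2002}. That is the case of zero thresholds.
\end{proof}

For the remaining term, fix an integer $h$ with
\[
d\le h\le N,\qquad \sigma:=K(h-1)-N\ge1 .
\]
Then $h\ge2$ and $h+\sigma\le Kh$. Let every threshold equal $h$ with probability $\theta=d/h$, and $0$ otherwise. Let $\Prob_0$ be the instance with these thresholds in which all rewards are Bernoulli$(1/2)$. Let $\mathcal F_h$ consist of $\Prob_0$ and the instances obtained from it by raising one Bernoulli mean. Then $\mathcal F_h\subseteq\mathcal E_d$, and $\mathcal F_h\subseteq\mathcal S_d$ if $h=d$.

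Call round $t$ \emph{cold} if $c_t<h$. Rounds $1,\dots,h-1$ are cold under every policy, and a constant policy has no other cold rounds. On $\mathcal F_h$ we therefore have
\begin{equation}\label{eq:cold}
R_T\ge\E\sum_{t=h}^T\big(\Delta_{J_t}+\theta\mu_{J_t}\mathbb I[t\text{ is cold}]\big).
\end{equation}
Put
\[
q=\Big\lfloor\frac{\sigma}{2(h-1)}\Big\rfloor+1,\qquad U=\frac{3Kh^2}{\sigma}.
\]
Note that $q\le K$, $h+\sigma\le4q(h-1)$ and $U\ge3h$. The next lemma holds for every sequence of plays.

\begin{lemma}[Packing]\label{lem:pack}
Suppose that all but at most $q-1$ arms are played at least $U$ times each in an interval $I$. Then $I$ contains at least $(h+\sigma)/8$ cold rounds.
\end{lemma}
\begin{proof}
Consider any interval $I'$, and let $w_j$ be the number of plays of $j$ in the $N$ rounds before it. Then $\sum_jw_j\le N$, and the $i$th play of $j$ in $I'$ has count at most $w_j+i$. This gives the following observation.
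\begin{quote}
$(*)$ If arm $j$ has at least $h$ plays in $I'$, or has a play in $I'$ that is not cold, then it has at least $h-1-w_j$ cold plays in $I'$.
\end{quote}

If $q\ge2$, then $\sigma\ge2(h-1)\ge h$. Applying $(*)$ to $I$ gives at least
\[
(K-q+1)(h-1)-N=\sigma-(q-1)(h-1)\ge\sigma/2\ge(h+\sigma)/4
\]
cold rounds.

Now let $q=1$, so that $\sigma<2(h-1)$ and every arm has at least $U$ plays in $I=(t',t'']$. It suffices to find $(h-1)/2$ cold rounds in $I$. Suppose that there are fewer. Let $\tau$ be the last time such that every arm has at least $h$ plays in $(\tau,t'']$. Some arm has exactly $h$ plays there, so
\[
\tau-t'\ge U-h\ge2Kh^2/\sigma\ge2Nh/\sigma .
\]
Since $2h/\sigma>1$, the interval $(t',\tau]$ contains $\lfloor2h/\sigma\rfloor\ge h/\sigma$ disjoint windows of $N$ rounds.

Let $(\tau'-N,\tau']$ be one of them. Applying $(*)$ to $(\tau',t'']$ shows that every arm has more than $(h-1)/2$ plays in this window. That exceeds the number of cold rounds in $I$, so every arm has a play in the window that is not cold. Applying $(*)$ to the window itself gives at least $K(h-1)-N=\sigma$ cold rounds in it. The windows together contain at least $h$ cold rounds, a contradiction.
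\end{proof}

Fix an algorithm. Let $T_j(t)$ be its number of plays of $j$ up to time $t$, and put
\[
R=\sqrt{KT}+Kd+\sup_{\mathcal F_h}R_T .
\]

\begin{lemma}\label{lem:explore}
For every arm $j$ and all integers $u\ge h$ and $4u\le t\le T$, we have $\Prob_0(T_j(t)<u)^2\le11R\sqrt u/t$.
\end{lemma}
\begin{proof}
Obtain $\Prob_1$ from $\Prob_0$ by raising $\mu_j$ by $\Delta=1/(4\sqrt u)$. Draw in advance the rewards of the successive plays of $j$, whether or not they accrue. The event $F=\{T_j(t)<u\}$ depends only on the first $u$ of these and on independent variables whose law is the same in both instances. The likelihood ratio $\rho=d\Prob_0/d\Prob_1$ of these $u$ rewards satisfies $\E_1\rho^2=(1-4\Delta^2)^{-u}\le4/3$. By the Cauchy--Schwarz inequality, $\Prob_0(F)^2\le\frac43\Prob_1(F)$.

On $F$, at least $t-h-u\ge t/2$ rounds in $[h,t]$ play other arms. So \eqref{eq:cold} gives $R\ge\Prob_1(F)\Delta t/2\ge\frac{3}{32}\Prob_0(F)^2t/\sqrt u$.
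\end{proof}

\begin{lemma}\label{lem:scales}
With $W=\theta(h+\sigma)$, we have $R\gtrsim W\Lambda(n/U)$.
\end{lemma}
\begin{proof}
Since $W\le Kd\le R$, the ratio $\lambda=R/W$ is at least $1$. We must show that $\Lambda(n/U)\lesssim\lambda$, and may assume $U\le n$. Define
\[
p=\frac q{4K},\qquad A=\frac{40R}{p^3\sqrt{KT}},\qquad y_0=\frac Un,\qquad y_m=A\sqrt{y_{m-1}},\qquad t_m=\lfloor y_mT\rfloor .
\]
The sequence $y_m=A^2(y_0/A^2)^{2^{-m}}$ increases to $A^2>1$. Let $H$ be the last index with $y_H\le1$. From $y_{H+1}>1$ we get
\begin{equation}\label{eq:H}
\log(n/U)\le2^{H+2}\log A.
\end{equation}

Fix $1\le m\le H$, and let $v=y_{m-1}n/p\ge U$ and $u=\lceil2v\rceil\le3v$. At most $pK$ arms have more than $v$ plays by time $t_{m-1}$. Moreover, $t_m\ge A\sqrt{y_{m-1}}\,T/2\ge40v\ge4u$, and
\[
\frac{11R\sqrt u}{t_m}\le\frac{22\sqrt3\,R}{A\sqrt{pKT}}\le p^2 .
\]
By Lemma~\ref{lem:explore}, $\Prob_0(T_j(t_m)<u)\le p$ for every $j$. Hence, under $\Prob_0$, the expected number of arms with fewer than $U$ plays in $(t_{m-1},t_m]$ is at most $2pK=q/2$. By Markov's inequality, Lemma~\ref{lem:pack} applies to this interval with probability at least $1/2$.

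The $H$ intervals are disjoint, and $t_0=\lfloor KU\rfloor\ge h$. Applying \eqref{eq:cold} to $\Prob_0$ gives
\[
R\ge\frac\theta2\cdot\frac H2\cdot\frac{h+\sigma}8,\qquad\text{that is,}\qquad H\le32\lambda .
\]
It remains to bound $A$. We have
\[
\frac1p\le\frac{16Kh}{h+\sigma}=\frac{16Kd}W\le16\lambda,\qquad
\frac R{\sqrt{KT}}\le\frac{\lambda Kd}{\sqrt{KT}}\le\lambda\sqrt\omega .
\]
Thus $A\lesssim\lambda^4\sqrt\omega$ and $\log A\lesssim\lambda\log\omega$. Now \eqref{eq:H} yields $\log(n/U)/\log\omega\lesssim\lambda2^{32\lambda}$, and so $\Lambda(n/U)\lesssim\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorems~\ref{thm:S} and~\ref{thm:E}}]
If $Kd>T$, Lemma~\ref{lem:basic} gives regret at least $T/6$. Let $Kd\le T$. By the same lemma, the worst-case regret of any algorithm over either class is $\Omega(\sqrt{KT}+Kd)$. If the class contains $\mathcal F_h$, that regret is therefore $\Omega(R)$, and by Lemma~\ref{lem:scales} it is $\Omega(W\Lambda(n/U))$.

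\emph{Known support.} If $s=0$, then $(d+s)\Lambda(s/K)\le Kd$ and we are done. Otherwise take $h=d$, so that $\sigma=s$ and $W=d+s$. Since $s/K=(3d^2/n)(n/U)\le3\omega\,n/U$, \eqref{eq:Lam} gives $\Lambda(s/K)\lesssim\Lambda(n/U)$.

\emph{Known expectation.} If $d\le3$, then $Kd\,\Lambda(T/(N+Kd))\le3K\Lambda(n)\lesssim\sqrt{KT}$ and we are done. Otherwise take $h=\min\{N,\,d+\lceil2N/K\rceil\}$. Then $4\le d\le h\le N$ and $N\le Kh/2$, so $\sigma\ge Kh/4$. It follows that $W\ge Kd/4$ and $U\le12h\le24(d+N/K)$. Hence $n/U\ge T/(24(N+Kd))$, and $W\Lambda(n/U)\gtrsim Kd\,\Lambda(T/(N+Kd))$.
\end{proof}

\section{Conclusion}

We have determined the minimax regret of bandits with impairment, up to universal constants, in both settings of \citet{at2018}. With bounded thresholds, the window matters through its deficit relative to $K(d-1)$. With bounded expectations, it matters through the fraction of the horizon that it covers.

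These are worst-case results, and we have not determined the optimal gap-dependent regret. The upper bound for known expectation also uses the learner's ability to tell a lost round from a zero reward. The lower bounds remain valid without that signal, but we do not know whether \eqref{eq:rateE} can then be attained.

\end{document}
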